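# The Least Order of Distributed Integral Control with State Exchange: A Silver-Ratio Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many controller states $n$ single-integrator agents need to track every polynomial target of degree at most $d$. Distributed integral controllers, including the order-adaptive one, use at least $d$ states per agent. We consider all stabilizing linear time-invariant controllers in which an agent may read the controller states of its neighbors. For a scalar target and $2\le d\le n$, the least average number of states per agent on a path or ring is $\frac12\log_{1+\sqrt2}d+O(1)$. Every connected undirected graph admits a controller with at most $\frac12\log_{1+\sqrt2}d+O(\sqrt{\log d})$ states per agent on average, so the worst-case leading constant is exact. For targets in $\mathbb R^p$ with $p\ge d$, on a ring with $n\ge2d+1$, the optimum per agent and coordinate is instead $\frac12\ln d+O(1)$. In that setting, Kronecker extensions of scalar controllers are suboptimal for large $d$.

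## I. Introduction

Must every agent store the whole model of the target that a network follows? Exact tracking requires an internal model [2], and distributed designs normally replicate it. Replication appears in synchronization [3], in distributed observers [4], and in $PI^n$ control of polynomial leaders [5]. For a target of degree $d$, it costs $n$ single integrators at least $nd$ controller states.

Chen [1] recently proposed to lower this cost with an order-adaptive distributed integral controller (OADIC), which activates integrators only when tracking stalls. In a ten-agent example, this reduces the time-averaged number of states by 23.3%. The saving is temporary for a target of the highest anticipated degree. Under the hypotheses of [1, Theorem 3], a target of degree $d<q_{\max}$ eventually activates at least $d$ integrators at every agent.

The control law in [1] uses only each agent's own controller states. Under that restriction, $nd$ is optimal (Remark 1). Distributed observers, however, let neighbors exchange controller states [4]. Once this is allowed, the least order becomes a question about realizations with prescribed sparsity. Such realizations are studied in [6], but we know of no published result that determines the least order for tracking.

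We determine it to leading order in the worst case. Write $\beta\triangleq1+\sqrt2$ for the silver ratio. For stabilizing linear time-invariant controllers with state exchange, our contributions are the following.

1. On a path or ring with $n\ge3$, tracking scalar targets of degree $d$ requires at least $n(\frac12\log_\beta d-3)$ states.
2. For $2\le d\le n$, a total of $n(\frac12\log_\beta d+10)$ states suffices on every graph with a Hamiltonian path. The same leading term suffices on every connected graph.
3. For $p$-dimensional targets on a ring with $n\ge2d+1$, the least order lies between $n\sum_{k=1}^d p/(2k+1)$ and $n\sum_{k=1}^d\lceil p/(2k+1)\rceil$.

Several ingredients come from elsewhere. Delivering one signal to many sites with equal lag is the zero-skew clock tree problem [7]. A balanced binary tree of lags on a line gives about $\frac12\log_2d\approx0.721\ln d$ states per agent. We reach $\frac12\log_\beta d\approx0.567\ln d$ with a three-way split built from Jacobi matrices. The matching lower bound combines the row selection that defines observability indices [8] with a count of basis rows crossing a cut, as in trellis theory [9]. The vector result uses the sliding-window inequality of [10] and the generic-coefficient method of network coding [11].

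Section II collects preliminaries, and Section III states the problem. Section IV reduces tracking to algebraic conditions. Sections V and VI prove the scalar lower and upper bounds, and Section VII treats vector targets. Section VIII revisits the example of [1], and Section IX concludes.

## II. Preliminaries

### A. Notation

The graph $\mathcal G$ has agents $1,\dots,n$ and Laplacian $L$. A matrix partitioned by agents is *local* if its $(i,j)$ block vanishes whenever $i$ and $j$ are distinct and nonadjacent. A *walk* is a sequence of agents in which consecutive entries are equal or adjacent. We write $D=\mathrm d/\mathrm dt$. All constants in $O(\cdot)$ are absolute. We use the identities

$$\frac2\beta+\frac1{\beta^2}=1,\qquad 2\sum_{t\ge0}\beta^{-(2t+1)}=1. \tag{1}$$

### B. Auxiliary lemmas

**Lemma 1 (classical; see [12]).** *Let $\lambda_1,\dots,\lambda_\ell$ be distinct reals, and let $w_1,\dots,w_\ell>0$ have sum $W$. There is a symmetric tridiagonal matrix $J$, with positive off-diagonal entries and eigenvalues $\lambda_t$, such that*

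$$[(sI-J)^{-1}]_{11}=\frac1W\sum_{t=1}^\ell\frac{w_t}{s-\lambda_t}.$$

By Cramer's rule, $[(sI-J)^{-1}]_{\ell1}$ is then a nonzero constant divided by $\prod_t(s-\lambda_t)$.

**Lemma 2 (log-sum inequality).** *If positive numbers $g_t$ sum to $g$ and positive numbers $w_t$ sum to at most one, then $\sum_tg_t\log_\beta(g_t/w_t)\ge g\log_\beta g$.*

## III. Problem Formulation

The agents obey $\dot x_i=u_i\in\mathbb R^p$, and the target $x_0$ has velocity $v=\dot x_0$. As in [1], the diagonal $0/1$ matrix $A_0$ marks the agents that sense the target.

**Assumption 1.** The graph is undirected and connected, $A_0\ne0$, and the prescribed displacements are consistent, with offsets $\delta_i$ from the target.

This assumption holds throughout. Put $e_i=x_i-x_0-\delta_i$ and $\sigma=He$, where $H=(L+A_0)\otimes I_p$ is positive definite. Agent $i$ obtains $\sigma_i$ from its relative measurements.

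Each agent holds a controller state $z_i$ of any dimension, possibly zero. The controller is

$$\dot z=Fz+B\sigma,\qquad u=Cz+K\sigma, \tag{2}$$

where $F,C$ are local and $B,K$ are block diagonal. Its *order* is $N=\dim z$. Thus an agent can read its neighbors' states but cannot relay them instantaneously. Every fixed-order controller in [1] has this form. The closed loop is

$$\dot e=KHe+Cz-\mathbf 1\otimes v,\qquad \dot z=BHe+Fz. \tag{3}$$

**Definition 1.** The controller *tracks degree $d$*, where $d\ge1$, if the state matrix of (3) is Hurwitz and $e(t)\to0$ for every polynomial target of degree at most $d$.

**Problem 1.** Find the least order $N_p(\mathcal G,d)$ of a controller (2) that tracks degree $d$.

We suppress $A_0$ in this notation because our bounds hold for every choice of it. The lower bounds also hold when $B$ and $K$ are unrestricted.

## IV. Algebraic Conditions

Let $C_i$ be the block row of $C$ belonging to agent $i$. Stack $w=(v,\dot v,\dots,v^{(d-1)})$, and define the selector $E_j$ by $E_jw=v^{(j)}$. The first lemma is a form of the regulator equations.

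**Lemma 3.** *If (2) tracks degree $d$, then some $\Pi\in\mathbb R^{N\times pd}$ satisfies*

$$C_iF^j\Pi=E_j,\qquad 1\le i\le n,\quad 0\le j<d. \tag{4}$$

*Moreover, $C_iF^j$ involves only the states of agents within distance $j+1$ of $i$.*

*Proof.* Write (3) as $\dot\eta=\mathcal A\eta+\mathcal Bv$. It has the polynomial solution $\eta=-\sum_{j<d}\mathcal A^{-j-1}\mathcal Bv^{(j)}$, whose $z$-component has the form $\Pi w$. Its $e$-component is a polynomial tending to zero, so it vanishes identically. Hence $\dot z=Fz$ and $C_iz=v$. Differentiating $j$ times gives $C_iF^j\Pi w(0)=E_jw(0)$, and $w(0)$ is arbitrary. The last assertion follows from locality. ∎

**Remark 1.** Without state exchange, $F$ and $C$ are block diagonal. Then (4) forces each agent's block of $\Pi$ to have rank $pd$, so $N\ge npd$.

**Lemma 4.** *Let $F,C$ be local, and suppose that:*

*(a) for every polynomial $v$ of degree less than $d$, some solution $z_v$ of $\dot z=Fz$ has $C_iz_v=v$ for all $i$;*

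*(b) $F-GC$ is Hurwitz for some block diagonal $G$.*

*Then (2), with $B=-\kappa G$ and $K=-\kappa I$, tracks degree $d$ for all sufficiently large $\kappa$.*

*Proof.* The pair $(e,z)=(0,z_v)$ solves (3), so only stability remains to be shown. Set $v=0$, $M=F-GC$, and $\zeta=z-Ge$. Then

$$\dot\zeta=M\zeta+MGe,\qquad \dot e=C\zeta+(CG-\kappa H)e.$$

Take $P\succ0$ with $M^TP+PM=-I$, and let $V=\zeta^TP\zeta+\|e\|^2$. For some $c$ independent of $\kappa$,

$$\dot V\le-\|\zeta\|^2+c\|\zeta\|\|e\|+(c-2\kappa\lambda_{\min}(H))\|e\|^2.$$

This is negative definite for large $\kappa$. ∎

## V. Lower Bound

In this section and the next, $p=1$.

**Theorem 1.** *If $\mathcal G$ is a path or ring with $n\ge3$, then for every $d\ge1$,*

$$N_1(\mathcal G,d)\ge n\left(\tfrac12\log_\beta d-3\right).$$

*Proof.* We use only (4) and locality. A matrix that is local on the path is local on the ring, so it suffices to treat the ring.

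*Step 1: selecting independent rows.* Extend the blocks of $F$, $C$, and $\Pi$ periodically to sites $i\in\mathbb Z$, so that $F$ and $C$ become block tridiagonal. Multiplication by $F$ or $C$ commutes with periodic extension. Hence (4) holds for every $i\in\mathbb Z$.

Put $r_i=C_i-C_{i+1}$. For $0\le j<d$, the row $r_iF^j$ is supported on the sites $[i-j-1,\,i+j+2]$ and satisfies $r_iF^j\Pi=0$.

Fix a positive multiple $R$ of $2d$. Scan the rows $r_iF^j$, for $1\le i<R$ and $0\le j<d$, by increasing $j$ and then by increasing $i$. Keep a row exactly when it is not in the span of the earlier rows.

If $r_iF^j$ is discarded and $j+1<d$, multiplying its dependence relation by $F$ shows that $r_iF^{j+1}$ is also discarded. The kept rows are therefore those with $j<\tau_i$, for some integers $\tau_i\ge0$. They are independent and are supported on $R+2d$ consecutive sites. Thus

$$\sum_{i=1}^{R-1}\tau_i\le N\left\lceil\frac{R+2d}{n}\right\rceil. \tag{5}$$

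*Step 2: counting rows across a cut.* Let $y,k$ be integers with $1\le k\le d$ and $[y-k,y+k]\subseteq[1,R-1]$. We claim that some nonempty set $Q$ of integers in $[y-k,y+k]$ satisfies

$$\sum_{i\in Q}(\tau_i+1)\ge k+\sum_{i\in Q}|i-y|. \tag{6}$$

Obtain $\Pi_y$ from $\Pi$ by setting all blocks at sites greater than $y$ to zero. If the support of $r_iF^j$ lies on one side of this cut, then $r_iF^j\Pi_y=0$. Hence a nonzero product requires $|i-y|\le j+1$. On the other hand, for $j<k$,

$$\sum_{i=y-k}^{y+k}r_iF^j\Pi_y=C_{y-k}F^j\Pi_y-C_{y+k+1}F^j\Pi_y=E_j,$$

because $C_{y-k}F^j$ is supported on sites at most $y$, and $C_{y+k+1}F^j$ on sites greater than $y$.

The kept rows with $j<k$ span all scanned rows with $j<k$. Since $E_0,\dots,E_{k-1}$ are independent, at least $k$ of these kept rows have a nonzero product with $\Pi_y$. Let $Q$ be the set of their indices $i$.

Each such row has $|i-y|-1\le j<\min\{k,\tau_i\}$. Thus $|i-y|\le k$, and index $i$ accounts for at most $\tau_i+1-|i-y|$ rows. This proves (6).

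*Step 3: induction on intervals.* We show that for integers $0\le a<b\le R$ with $g=b-a\le2d$,

$$\sum_{a<i<b}(\tau_i+3)\ge\frac g2\log_\beta g. \tag{7}$$

For $g\le3$, this follows from $\tau_i\ge0$. For $g\ge4$, put $\mu=(a+b)/2$. Apply (6) with $y=\lfloor\mu\rfloor$ and $k=\lfloor g/2\rfloor-1$, which gives $Q\subset(a,b)$. Since $k\ge g/2-3/2$, $|y-\mu|\le1/2$, and $|Q|\ge1$,

$$\sum_{i\in Q}(\tau_i+3)\ge\frac g2+\sum_{i\in Q}|i-\mu|. \tag{8}$$

Cut $[a,b]$ at the points of $Q\cup\{\mu\}$. In each half, number the pieces $t=0,1,\dots$ from the outer end, and denote their lengths by $g_t^\pm$. Piece $t$ lies between $\mu$ and exactly $t$ points of $Q$. The right side of (8) therefore equals

$$\frac12\sum_{t,\pm}(2t+1)g_t^\pm.$$

Next, apply the induction hypothesis to the intervals cut out by $Q$ alone. The extra cut at $\mu$ can only lower the resulting bound, because $x\log_\beta x$ is superadditive on $(0,\infty)$. Hence the indices outside $Q$ contribute at least $\frac12\sum_{t,\pm} g_t^\pm\log_\beta g_t^\pm$. Adding the two contributions gives

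$$\sum_{a<i<b}(\tau_i+3)\ge\frac12\sum_{t,\pm}g_t^\pm\log_\beta\frac{g_t^\pm}{\beta^{-(2t+1)}}\ge\frac g2\log_\beta g,$$

by (1) and Lemma 2.

*Step 4: passing to the limit.* Summing (7) over $R/(2d)$ consecutive intervals of length $2d$ gives $\sum_i\tau_i+3R\ge\frac R2\log_\beta(2d)$. Combine this with (5), divide by $R$, and let $R\to\infty$. ∎

## VI. Matching Construction

**Theorem 2.** *Let $2\le d\le n$.*

*(i) If $\mathcal G$ has a Hamiltonian path, then $N_1(\mathcal G,d)\le n(\frac12\log_\beta d+10)$.*

*(ii) For every connected $\mathcal G$, $N_1(\mathcal G,d)\le n(\frac12\log_\beta d+c\sqrt{\log_2d})$, where $c$ is an absolute constant.*

We place the internal model at a few agents, called *hubs*. Stable local filters then carry each hub's output to the other agents, all with the same transfer function.

To each hub we assign a monic polynomial $\chi$ with distinct negative real roots. The hub supplies a signal $\omega$, which is a linear combination of its own states. An agent *holds a signal of lead $h$* if some linear combination of its states has transfer function $\psi/\chi$ from $\omega$, where $\psi$ is a monic divisor of $\chi$ of degree $h$. In particular, $\omega$ has lead $\deg\chi$. A held signal may be used any number of times.

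We build the filters from two operations. The first is a *lag*: given a signal $y$ of lead $h\ge1$ and a root $\lambda$ of its polynomial $\psi$, add the state $\dot\xi=\lambda\xi+y$ at the same agent or at a neighbor. This state has lead $h-1$. The second operation is a *fork*.

**Lemma 5 (fork).** *Let $1\le a<\ell$ be integers, and index a walk by $-\ell,\dots,\ell$. Suppose that position $0$ holds a signal $y$ of lead $h\ge\ell+a$. A local Hurwitz filter with $2\ell+1$ states produces signals of lead $h-\ell$ at positions $\pm\ell$ and a signal of lead $h-2a-1$ at position $0$.*

*Proof.* Choose roots $\lambda_1>\dots>\lambda_{\ell+a}$ of the polynomial $\psi$ associated with $y$. The residues in the following expansion alternate in sign:

$$\prod_{t=1}^{2a}\frac1{s-\lambda_t}=\sum_{t=1}^{2a}\frac{(-1)^{t-1}w_t}{s-\lambda_t},\qquad w_t>0.$$

Set $w_t=1$ for $t>2a$. Let $I_+$ consist of the odd indices up to $2a$ and all indices above $2a$. Define $I_-$ in the same way with even indices. Both sets have $\ell$ elements, and the functions $\phi_\pm=\sum_{t\in I_\pm}w_t/(s-\lambda_t)$ satisfy

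$$\phi_+-\phi_-=\prod_{t=1}^{2a}\frac1{s-\lambda_t}. \tag{9}$$

Let $J_\pm$ and $W_\pm$ be given by Lemma 1 for these two sets. Add the states

$$\dot\xi^\pm=J_\pm\xi^\pm+(y,0,\dots,0)^T,\qquad \dot\xi^0=\lambda_{2a+1}\xi^0+W_+\xi_1^+-W_-\xi_1^-.$$

Place $\xi_t^\pm$ at position $\pm t$ and $\xi^0$ at position $0$. This filter is local and Hurwitz.

The transfer function from $y$ to $\xi_\ell^\pm$ is a nonzero multiple of $\prod_{t\in I_\pm}(s-\lambda_t)^{-1}$. By (9), the transfer function from $y$ to $\xi^0$ is $\prod_{t\le2a+1}(s-\lambda_t)^{-1}$. After rescaling, these are the required signals. ∎

The two arms cost no more than two chains of lags, yet one extra state yields a third output. We apply this operation recursively. The slack parameter $\varepsilon$ below is needed only for general graphs.

**Lemma 6.** *Let $0\le\varepsilon\le1$. Suppose that the center of a walk with $g=2h+1$ positions holds a signal of lead $h+\lfloor\varepsilon g\rfloor$.*

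*(a) Lags and forks with at most $(1+6\varepsilon)(\frac g2\log_\beta g+7g)$ states give every position a signal of lead zero.*

*(b) After this construction, for any integer $1\le t\le\varepsilon g$, at most $27t/\varepsilon$ further lags give any chosen position a signal of lead $t$.*

*Proof.* (a) If $g\le11$, first lower the lead to $h$, and then run a separate chain of $h$ lags to each position. This costs at most $5g+\varepsilon g$ states.

If $g\ge13$, choose an odd $g_1=2a+1$ with $|g_1-g/\beta|\le1$, and put $g_2=g-2g_1=2b+1$. By (1), $|g_2-g/\beta^2|\le2$. It follows that $a\ge1$ and $b\ge0$, and we have $h=2a+b+1$.

Divide the walk into consecutive parts of sizes $g_1,g_2,g_1$. Their centers are $-\ell,0,\ell$, where $\ell=h-a>a$. A fork with $2\ell+1=g-g_1+1$ states supplies lead $a+\lfloor\varepsilon g\rfloor$ at the outer centers and lead $b+\lfloor\varepsilon g\rfloor$ at the middle center. At most $3\varepsilon g\le6\varepsilon(g-g_1)$ lags lower these leads to the values needed for the recursion.

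The total cost is thus at most $(1+6\varepsilon)U(g)$, where $U(g)=5g$ for $g\le11$ and otherwise

$$U(g)=g-g_1+1+2U(g_1)+U(g_2).$$

Write $f(g)=\frac g2\log_\beta g$. For $g\ge13$,

$$
\begin{aligned}
g-g_1+2f(g_1)+f(g_2)-f(g)
&=\frac12\left[2g_1\log_\beta\frac{g_1}{g/\beta}+g_2\log_\beta\frac{g_2}{g/\beta^2}\right]\\
&\le\frac{2\beta+4\beta^2}{2g\ln\beta}<2.
\end{aligned}
$$

Here we used $x\ln(x/x_*)\le(x-x_*)+(x-x_*)^2/x_*$, whose linear terms cancel by (1). Induction now gives $U(g)\le f(g)+7g-\frac32$.

(b) Among the nested parts containing the chosen position, take the smallest whose size $g'=2h'+1$ satisfies $\varepsilon g'\ge t$. Either $g'\le11$, or the next part has size $g''<t/\varepsilon$ and $g'\le\beta^2(g''+2)<18g''$. In both cases, $g'\le18t/\varepsilon$.

The center of this part holds a signal of lead between $h'+t$ and $3g'/2$. It is within distance $h'$ of the chosen position. Hence at most $3g'/2$ lags suffice. ∎

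The next lemma closes the feedback loops.

**Lemma 7.** *Suppose that each hub drives its own filter of lags and forks. Suppose also that every agent holds a signal of lead zero or is adjacent to a holder, and that every hub holds such a signal from its own filter. Then adding $d+\deg\chi$ states at each hub gives a controller that tracks degree $d$.*

*Proof.* Let $C_iz$ be a signal of lead zero available to agent $i$, with each hub using one from its own filter. At a hub with $h=\deg\chi$, polynomial division gives

$$(s+1)^{d+2h}=s^d\chi\rho+\nu,$$

where $\rho$ is monic of degree $h$ and $\deg\nu<d+h$. Let $(F_0,G_0,C_0)$ be the observable canonical realization of $\nu/(s^d\rho)$ of dimension $d+h$. Give the hub the dynamics $\dot\xi=F_0\xi$ and the output $\omega=C_0\xi$. This defines local matrices $F$ and $C$. Let $G$ feed the hub's own input channel into $\xi$ through $G_0$, with all other entries zero.

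We check the two conditions of Lemma 4. For a polynomial $v$ of degree less than $d$, the function $\omega=\chi(D)v$ solves $D^d\rho(D)\omega=0$. By observability, it is a free output of the hub. Along the polynomial response of the filter, every signal $y$ of lead zero satisfies $\chi(D)y=\omega$. Since $\chi(0)\ne0$, this gives $y=v$ and proves (a).

The matrix $F-GC$ decouples into one block for each hub. The hub's filter is a cascade of Hurwitz systems, so its characteristic polynomial $\varphi$ is Hurwitz. The block has characteristic polynomial

$$\varphi\,s^d\rho\left(1+\frac{\nu}{s^d\rho\chi}\right)=\frac{\varphi\,(s+1)^{d+2h}}{\chi}.$$

This divides a Hurwitz polynomial, which proves (b). ∎

*Proof of Theorem 2.* (i) Split the Hamiltonian path into $\lceil n/d\rceil\le2n/d$ segments of at most $d$ agents. From each segment of even size, set aside one end agent, which will read its neighbor's signal.

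At the center of each remaining segment of size $2h+1$, place a hub with $\deg\chi=h$. Apply Lemma 6 with $\varepsilon=0$, and then Lemma 7. The filters cost at most $\frac n2\log_\beta d+7n$ states, and the hubs cost at most $2n+n/2$.

(ii) Set $\varepsilon=1/\sqrt{\log_2d}$. Root a spanning tree and form its long-path decomposition [13] by joining each nonleaf vertex to one child of greatest height. This partitions the agents into paths, and a vertex of height $k$ lies on a path with more than $k$ vertices. Cut each path with more than $2d$ vertices into pieces of sizes between $d$ and $2d$. Each uncut path is also a piece.

Call a piece *primary* if it contains the root or has at least $d$ vertices. There are at most $n/d+1\le2n/d$ primary pieces. View every piece as a walk of odd size, repeating an end vertex if necessary. Every vertex in a piece of $g$ vertices is then within distance $g/2$ of its center.

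We will give the center of each piece $P$ a signal of lead $h_P$. Here $h_P=8d$ if $P$ is primary, and $h_P=4g$ if $P$ is nonprimary with $g$ vertices. Once this is done, $h_P$ lags give the center signals of all smaller leads. One of these has the lead required by Lemma 6, which we then apply to $P$.

Each primary piece obtains its signal from a hub at its center with $\deg\chi=8d$. Treat these pieces first, and the others in order of decreasing size.

Let $P$ be nonprimary with $g<d$ vertices. Let $x$ be the ancestor $2g$ steps above its top vertex, or the root if that is nearer. The piece $P'$ containing $x$, of size $g'$, is primary or has $g'\ge2g$. It has therefore been treated already. In either case,

$$7g+g'/2\le h_{P'}. \tag{10}$$

We give $x$ a signal of lead $7g$ using $O(g/\varepsilon)$ states:

- If $7g\le\varepsilon g'$, use Lemma 6(b).
- Otherwise, $x$ is at distance $k\le g'/2<7g/(2\varepsilon)$ from the center of $P'$. By (10), that center holds a signal of lead $7g+k$, and $k$ lags carry it to $x$.

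The center of $P$ is within distance $3g$ of $x$. Hence $3g$ more lags give it lead $4g$, as required.

Lemma 7 now applies. The hubs and the lag chains at the centers cost $O(n)$ states, and the connections between pieces cost $O(n/\varepsilon)$. Since every piece has at most $2d$ vertices, the filters of Lemma 6 cost at most $(1+6\varepsilon)\frac n2\log_\beta d+O(n)$. The choice of $\varepsilon$ gives the stated bound. ∎

**Remark 2.** Theorems 1 and 2 show that, uniformly for $n\ge d\ge3$,

$$\max_{\mathcal G\text{ connected}}\frac{N_1(\mathcal G,d)}n=\frac12\log_{1+\sqrt2}d+O(\sqrt{\log d}).$$

## VII. Vector Targets

A scalar controller extends to $\mathbb R^p$ by Kronecker products, as noted in [1]. This gives $N_p\le pN_1$. The next theorem shows that mixing coordinates can improve the leading constant.

**Theorem 3.** *If $\mathcal G$ is a ring with $n\ge2d+1$, then for all $p,d\ge1$,*

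$$n\sum_{k=1}^d\frac p{2k+1}\le N_p(\mathcal G,d)\le n\sum_{k=1}^d\left\lceil\frac p{2k+1}\right\rceil.$$

*The bounds coincide when $3,5,\dots,2d+1$ all divide $p$.*

*Proof. (Lower bound)* For a set $S$ of agents, let $\mathcal W(S)$ be the span of their rows of $\Pi$. Let $\mathcal E_k$ be the row span of $E_0,\dots,E_{k-1}$, with $\mathcal E_0=\{0\}$. Define $\theta_k(\ell)$ as the average of

$$\dim(\mathcal W(S)+\mathcal E_k)-pk$$

over all arcs $S$ of $\ell$ agents.

Submodularity of dimension, applied to two arcs shifted by one site, gives $\theta_k(\ell+1)+\theta_k(\ell-1)\le2\theta_k(\ell)$ for $1\le\ell<n$. Since $\theta_k(0)=0$, the ratio $\theta_k(\ell)/\ell$ is nonincreasing. This is the sliding-window inequality of [10].

By Lemma 3, $\mathcal W(S)\supseteq\mathcal E_k$ for every arc of $2k+1$ agents, where $1\le k\le d$. Therefore,

$$\frac{\theta_{k-1}(2k-1)}{2k-1}\ge\frac{\theta_{k-1}(2k+1)}{2k+1}=\frac p{2k+1}+\frac{\theta_k(2k+1)}{2k+1}.$$

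Sum over $k$, and use $\theta_0(1)\le N/n$ and $\theta_d\ge0$.

*(Upper bound)* Let $m_k=\lceil p/(2k+1)\rceil$ for $0\le k\le d$. For $1\le k\le d$, give every agent $m_k$ states of level $k$, and stack them as $z^k$. Choose local matrices $M_k\in\mathbb R^{nm_k\times nm_{k+1}}$ for $0\le k<d$, and an unrestricted $M_d\in\mathbb R^{nm_d\times p}$. Define $F$ by

$$\dot z^k=M_kz^{k+1}\quad(1\le k<d),\qquad\dot z^d=0.$$

For $\deg v<d$, one solution is $z^k=M_k\cdots M_dv^{(k-1)}$. Along it, $(M_0z^1)_i=T_iv$, where $T_i$ is the $i$th $p\times p$ block of $M_0\cdots M_d$.

Each $\det T_i$ is a nonzero polynomial in the free entries of the $M_k$. To see this, fix $i$ and route coordinate $c\in\{0,\dots,p-1\}$ at level $k=0,\dots,d$ through agent

$$i-k+\lfloor c(2k+1)/p\rfloor\pmod n.$$

Consecutive agents on a route are equal or adjacent, because $0\le2c/p<2$. At most $m_k$ routes meet any agent at level $k$, so they can use distinct components. Setting the entries along these routes to one, and all others to zero, gives $T_i=I$. Hence all $T_i$ are invertible on a dense set of parameters.

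Now consider $M_k=I_n\otimes[I_{m_{k+1}}\ \ 0]^T$ for $k<d$. Each agent then has disjoint integrator chains that are observable from $(M_0z^1)_i$. Some block diagonal output injection, with blocks $G_i^0$, therefore makes the system Hurwitz.

Perturb the $M_k$ slightly, so that this injection remains stabilizing and all $T_i$ become invertible. The choices $C_iz=T_i^{-1}(M_0z^1)_i$ and $G_i=G_i^0T_i$ satisfy both conditions of Lemma 4. ∎

**Remark 3.** On these rings, $p\ge d$ gives $N_p/(pn)=\frac12\ln d+O(1)$. Hence $pN_1/N_p\to1/\ln\beta\approx1.13$ as $d\to\infty$ with $p\ge d$ and $n\ge2d+1$.

## VIII. Example

The additive constants in Theorems 1 and 2 make them informative only for large $d$, but sharing states already helps when $d=2$. Consider the network of [1]: a ring of ten agents with chords $\{1,6\}$ and $\{3,8\}$. Use five states, with subscripts indicating their holders:

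$$
\begin{aligned}
\dot v_1&=a_1-2\kappa\sigma_1, & \dot a_1&=-\kappa\sigma_1,\\
\dot v_4&=a_3-2\kappa\sigma_4, & \dot a_3&=-\kappa\sigma_3, & \dot v_8&=a_3-\kappa\sigma_8.
\end{aligned}
$$

Set $u_i=C_iz-\kappa\sigma_i$, where $C_iz$ equals $v_1$ for agents $1,2,6,10$, equals $v_4$ for agents $3,4,5$, and equals $v_8$ for agents $7,8,9$.

The choice $v_1=v_4=v_8=v$ and $a_1=a_3=\dot v$ verifies Lemma 4(a). The matrix $F-GC$ has characteristic polynomial $(s+1)^5$. Thus, for large $\kappa$, five states track every quadratic target. In the simulation of [1], OADIC ends with 20 states and uses about 15.3 on average.

## IX. Conclusion

For linear time-invariant controllers with state exchange and $n\ge d$, the worst-case cost of tracking scalar polynomials of degree $d$ is asymptotically $\frac12\log_{1+\sqrt2}d$ states per agent. Paths and rings attain this cost. On rings with $n\ge2d+1$, targets of dimension at least $d$ change the base of the logarithm to $e$.

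These results concern order alone. The constructions are designed centrally for a known graph and degree bound, and they rely on exact filter coefficients. We have not bounded their transients or their sensitivity to noise. The leading constant for a fixed dimension $p\ge2$ remains open.
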